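# Tight Bounds for Learning Indefinite Combinations of Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives tight bounds for learning a combination of $p$ base kernels when the weights may be negative and the resulting Gram matrix is made positive semidefinite afterwards, for example by flipping or clipping its spectrum. For a sample of size $m\ge p$, the worst-case Rademacher complexity grows as $p^{1/4}$ under an $L_1$ constraint and as $p^{1/2}$ under an $L_2$ constraint. The corresponding rates for non-negative weights are $\sqrt{\log p}$ and $p^{1/4}$. We determine the complexity up to a universal constant for all $p$, all $m$ and all $L_q$ constraints. The lower bound holds for every rule that replaces the combined matrix by a positive semidefinite majorant, so flipping and clipping are optimal among such rules. We also give margin bounds, tight up to logarithmic factors in $m$. A logarithmic dependence on $p$ survives in them, but only if $R^2/\rho^2$ is replaced by its square.

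## 1 Introduction

A kernel learning algorithm receives base kernels $K_1,\dots,K_p$ and uses the training sample to choose both a combination $K_\mu=\sum_k\mu_kK_k$ and a predictor based on it. The base kernels are positive definite symmetric (PDS), with $K_k(x,x)\le R^2$. The weights are usually non-negative, which keeps $K_\mu$ PDS.

That setting is well understood. Following Lanckriet et al. [14], Srebro and Ben-David [22] bounded the estimation error at margin $\rho$ by $\widetilde O\big(\sqrt{(p+R^2/\rho^2)/m}\big)$. Cortes, Mohri and Rostamizadeh [6] obtained $O\big(\sqrt{(\log p)(R^2/\rho^2)/m}\big)$ under an $L_1$ constraint on $\mu$, and $O\big(p^{1/4}\sqrt{(R^2/\rho^2)/m}\big)$ under an $L_2$ constraint. Lower bounds and extensions to $L_q$ appear in [7, 12], and related bounds in [10, 11].

A remark in [6] says that the $p^{1/4}$ bound does not need the condition $\mu_k\ge0$. This is correct if the combination is still required to be PDS, as in [14, 22], because the Gram matrices satisfy $\mathbf K_\mu\preceq\sum_k|\mu_k|\mathbf K_k$. For an indefinite combination, however, the constraint $\alpha^\top\mathbf K_\mu\alpha\le1$ does not bound the predictor, and the Rademacher complexity is infinite.

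The standard treatment of an indefinite Gram matrix is to repair it by flipping its negative eigenvalues, clipping them to zero, or shifting the spectrum [5, 9]. Support vector machines in Kreĭn spaces amount to flipping [16, 18]. This leads to the question studied here: *do the bounds of [6] survive negative weights once the combination is repaired, and which repair is best?*

Earlier analyses of indefinite kernels fix one kernel together with its decomposition into PDS parts [19], or regularize the expansion coefficients directly [13]. They do not cover a repair that varies with the learned weights. The argument of [6] does not cover it either, since $|\mathbf K_\mu|\preceq\sum_k|\mu_k|\mathbf K_k$ is false in general. To our knowledge, the question has not been considered before.

We show that no repair preserves the bounds, and that flipping and clipping lose the least. The table gives the order of the worst-case Rademacher complexity for $R=1$ and $p\ge2$.

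| Constraint and range | Non-negative weights | Signed weights, best repair |
|---|---|---|
| $L_1$, $p\le m$ | $\sqrt{(\log p)/m}$ | $p^{1/4}/\sqrt m$ |
| $L_2$, $p\le m$ | $p^{1/4}/\sqrt m$ | $p^{1/2}/\sqrt m$ |
| $L_1$, $m\le p\le2^m$ | $\sqrt{(\log p)/m}$ | $\big(\log(2p/m)/m\big)^{1/4}$ |

Because the repair depends on the sample, a Rademacher bound does not by itself imply generalization. We show that the uniform margin bound indeed fails without an additional ridge term. With a suitable ridge and an $L_1$ constraint, the worst-case estimation error is

$$\sqrt{\frac{n+n^2\log(1+p/n^2)}{m}},\qquad n=\frac{R^2}{\rho^2},$$

up to logarithmic factors in $m$. With many kernels, the familiar term $(R/\rho)^2\log p$ thus becomes $(R/\rho)^4\log p$.

Section 2 introduces the hypothesis sets. Section 3 bounds the Rademacher complexity for flipping and clipping, and Section 4 proves the matching lower bound for all repairs. Section 5 treats generalization. Two auxiliary lemmas are proved in the appendix.

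## 2 Preliminaries

The letters $C$ and $c$ denote positive universal constants that may change from line to line. We take $q\in[1,\infty]$ and $1/q+1/r=1$. An unmarked norm is the Euclidean or operator norm. For a symmetric matrix, $|\mathbf K|=(\mathbf K^2)^{1/2}$.

A *repair* is any map $\Psi$ on symmetric $m\times m$ matrices such that

$$\Psi(\mathbf K)\succeq0\quad\text{and}\quad\Psi(\mathbf K)\succeq\mathbf K.$$

Equivalently, it is a rule for writing $\mathbf K$ as a difference $\Psi(\mathbf K)-(\Psi(\mathbf K)-\mathbf K)$ of positive semidefinite matrices. It need not be continuous or spectral. Examples are the flip $|\mathbf K|$, the clip $(|\mathbf K|+\mathbf K)/2$, and the shift $\mathbf K+\max\{0,-\lambda_{\min}(\mathbf K)\}I$.

On a sample $S=(x_1,\dots,x_m)$, a learner using $\Psi$ can produce the vectors of predictions

$$H_q^\Psi=\big\{\Psi(\mathbf K_\mu)\alpha:\ \|\mu\|_q\le1,\ \alpha^\top\Psi(\mathbf K_\mu)\alpha\le1\big\}.$$

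With $\sigma$ uniform on $\{-1,+1\}^m$, the empirical Rademacher complexity of this set is

$$\widehat{\mathfrak R}_S(H_q^\Psi)=\frac1m\,\mathbb E\sup_{h\in H_q^\Psi}\sigma^\top h=\frac1m\,\mathbb E\sup_{\|\mu\|_q\le1}\sqrt{\sigma^\top\Psi(\mathbf K_\mu)\sigma}.\tag{1}$$

For prediction outside the sample we use

$$H_{S,\lambda}=\Big\{\sum_{i=1}^m\alpha_iK_\mu(x_i,\cdot):\ \|\mu\|_1\le1,\ \alpha^\top(|\mathbf K_\mu|+\lambda I)\alpha\le1\Big\}.$$

For $\lambda=0$, the restriction of this set to $S$ is $H_1^{\rm flip}$. For $\lambda=0$ and $\mu$ in the simplex, it is the hypothesis set of [6], up to the scale factor $1/\rho$.

We use the contraction, bounded differences and Massart finite class inequalities in their standard forms [4]. We also use the operator monotonicity of $X\mapsto X^{1/2}$ and $X\mapsto-X^{-1}$ [3]. Suprema are assumed measurable.

## 3 Rademacher complexity bound for $H_q^{\rm flip}$ and $H_q^{\rm clip}$

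**Theorem 1.** *Let $\Lambda=\min\{\log(1+p/m),\,r,\,m\}$. For every sample $S$ of size $m$,*

$$\widehat{\mathfrak R}_S(H_q^{\rm clip})\le\widehat{\mathfrak R}_S(H_q^{\rm flip})\le CR\,p^{1/(2r)}\Big(\frac\Lambda m\Big)^{1/4}.$$

*The same holds for arbitrary symmetric base matrices with $\operatorname{Tr}|\mathbf K_k|\le mR^2$.*

*Proof.* The first inequality follows from (1). Put $A_k=\mathbf K_k/(mR^2)$ and $A_\mu=\sum_k\mu_kA_k$, so that $\operatorname{Tr}|A_k|\le1$. By (1) and Jensen's inequality, it suffices to prove

$$Z_q:=\mathbb E\sup_{\|\mu\|_q\le1}\sigma^\top|A_\mu|\sigma\le Cp^{1/r}\sqrt{m\Lambda}.$$

Since $\|A_\mu\|\le\|\mu\|_1\le p^{1/r}$, we have $Z_q\le p^{1/r}m$. For finite $r$, Hölder's inequality gives

$$\sigma^\top|A_\mu|\sigma\le\sqrt m\,\|A_\mu\sigma\|\le\sqrt m\Big(\sum_k\|A_k\sigma\|^r\Big)^{1/r}.$$

Lemma 6 yields $\mathbb E\exp(\|A_k\sigma\|^2/4)\le\sqrt e$, hence $\mathbb E\|A_k\sigma\|^r\le(Cr)^{r/2}$ and $Z_q\le Cp^{1/r}\sqrt{mr}$. By homogeneity, $Z_q\le p^{1/r}Z_1$. It therefore remains to prove

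$$Z_1\le C\sqrt{m\log(1+p/m)}.\tag{2}$$

From here on, $\|\mu\|_1\le1$. For $X\succeq0$ and $t>0$, let $F_t(X)=X(X+t^2I)^{-1}$. This map is operator monotone and satisfies $0\preceq F_t(X)\preceq I$ and $F_t(X)\preceq X/t^2$. Moreover,

$$X^{1/2}=\frac2\pi\int_0^\infty F_t(X)\,dt.\tag{3}$$

We apply (3) to $X=A_\mu^2$ and split the integral.

*Step 1: a bound for each $t$.* We claim that

$$\mathbb E\sup_\mu\sigma^\top F_t(A_\mu^2)\sigma\le Ct^{-2}\log(e+pt^2).\tag{4}$$

For $t>1$, the supremum is at most $t^{-2}\max_k\|A_k\sigma\|^2$, and (4) follows from Lemma 6.

For $t\le1$, we use the identity, valid for symmetric $A$,

$$\sigma^\top F_t(A^2)\sigma=\max_{a\in\mathbb R^m}\big\{2\sigma^\top Aa-\|Aa\|^2-t^2\|a\|^2\big\}.\tag{5}$$

Let $j=\lceil2/t^2\rceil\le3/t^2$. Let $B$ be the average of $j$ independent random matrices, each equal to $\operatorname{sign}(\mu_k)A_k$ with probability $|\mu_k|$ and to $0$ with the remaining probability. Then $\mathbb EB=A_\mu$ and $\mathbb E\|Ba\|^2\le\|A_\mu a\|^2+\|a\|^2/j$. Consequently,

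$$2\sigma^\top A_\mu a-\|A_\mu a\|^2-t^2\|a\|^2\le\mathbb E_B\Big[2\sigma^\top Ba-\|Ba\|^2-\tfrac{t^2}2\|a\|^2\Big]\le\max_B\sigma^\top F_{t/\sqrt2}(B^2)\sigma.$$

The maximum is over all averages of $j$ elements of $\{0,\pm A_1,\dots,\pm A_p\}$. This set does not depend on $\mu$ and has at most $\binom{2p+j}{j}\le\big(e(1+pt^2)\big)^j$ elements. Each $F_{t/\sqrt2}(B^2)$ has norm at most $1$ and trace at most $2/t^2$. Lemma 6 now gives (4).

For $t\ge t_0$ we have $\log(e+pt^2)\le\log(e+pt_0^2)+2\log(t/t_0)$. Integrating (4) therefore yields

$$\mathbb E\sup_\mu\int_{t_0}^\infty\sigma^\top F_t(A_\mu^2)\sigma\,dt\le\frac{C\log(e+pt_0^2)}{t_0}.\tag{6}$$

*Step 2: the case $p>m$.* Let $\omega=\log(1+p/m)\ge\log2$ and $t_0=\sqrt{\omega/m}$. The integral over $[0,t_0]$ is at most $mt_0=\sqrt{m\omega}$. Since $pt_0^2\le\omega e^\omega\le e^{2\omega}$, the right side of (6) is at most $C\sqrt{m\omega}$. This proves (2) in this case.

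*Step 3: the case $p\le m$.* Take $t_0=p^{-1/2}$, so that (6) is at most $C\sqrt p$. Round the weights up to $\nu_k=\lceil p|\mu_k|\rceil/p$. Then $\sum_k\nu_k\le2$, and $\nu$ takes at most $\binom{3p}{p}\le8^p$ values. By convexity of the squared norm, $A_\mu^2\preceq X_\nu:=\sum_k\nu_kA_k^2$. Hence

$$\frac2\pi\int_0^{t_0}F_t(A_\mu^2)\,dt\preceq Q_\nu:=\frac2\pi\int_0^{t_0}F_t(X_\nu)\,dt.$$

Clearly $\|Q_\nu\|\le t_0$. By (3), $\operatorname{Tr}Q_\nu\le\operatorname{Tr}X_\nu^{1/2}$, which is the trace norm of the block row $[\sqrt{\nu_1}A_1,\dots,\sqrt{\nu_p}A_p]$. By the triangle inequality, that norm is at most $\sum_k\sqrt{\nu_k}\le\sqrt{2p}$. Lemma 6 gives

$$\mathbb E\max_\nu\sigma^\top Q_\nu\sigma\le2\sqrt{2p}+4t_0\,p\log8\le C\sqrt p.$$

Since $p\log2\le m\log(1+p/m)$ for $p\le m$, this proves (2). ∎

The sampling in Step 1 is Maurey's method [20], which Bellec [2] applied in a similar way to localized widths of convex hulls. The expectation of (5) is an offset complexity in the sense of [15]. The last assertion of the theorem also covers convex combinations of base kernels that are themselves indefinite.

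## 4 Rademacher complexity lower bound for $H_q^\Psi$

Our lower bounds rest on one construction. Take integers $d,s,N$, sign vectors $v_1,\dots,v_N\in\{-1,+1\}^d$ and

$$\varepsilon=\tfrac1{64}N^{1/r}\sqrt{s/d}$$

as in Lemma 7, whose constant we denote by $C_0$. Divide the input space into $d$ cells, and view vectors of $\mathbb R^d$ as functions that are constant on each cell. For a function $u$ with values in $\{-1,+1\}$, define $2N$ PDS kernels bounded by $1$:

$$K_k^\pm(x,x')=\tfrac14\big(u(x)\pm v_k(x)\big)\big(u(x')\pm v_k(x')\big).$$

For each $z\in[-1,1]^d$, Lemma 7 provides $\theta$ with $\|\theta\|_q\le1$ and $\sum_k\theta_kv_k=\varepsilon z$. Give $K_k^\pm$ the weight $\pm\theta_k/2$. Then $\|\mu\|_q\le1$ and

$$K_\mu(x,x')=\frac\varepsilon4\big(u(x)z(x')+z(x)u(x')\big).\tag{7}$$

The function $u$ is fixed in advance, whereas $z$ can be fitted to the labels. A good repair would assign little weight to the direction $z$. But (7) is symmetric in $u$ and $z$, so the repair cannot tell which of the two was fitted.

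**Theorem 2.** *For all $m$, $p$, $q$ and every repair $\Psi$, there are a sample $S$ of size $m$ and $p$ PDS kernels of rank at most one, with $K_k(x,x)\le R^2$, such that*

$$\widehat{\mathfrak R}_S(H_q^\Psi)\ge cR\,p^{1/(2r)}\Big(\frac\Lambda m\Big)^{1/4}.$$

*Proof.* We may assume $R=1$, since $\mathbf K\mapsto\Psi(R^2\mathbf K)/R^2$ is again a repair. Let $N=\lfloor p/2\rfloor$. If $N<C_0$, take all kernels identically equal to $1$. Then (1) is at least $\mathbb E|\sum_i\sigma_i|/m\ge c/\sqrt m$, which suffices because $p$ is bounded.

Otherwise, put

$$d=\min\{m,\lfloor N/C_0\rfloor\},\qquad s=\big\lfloor\min\{r,\,d,\,\log_{C_0}(N/d)\}\big\rfloor\ge1.$$

These values satisfy the hypotheses of Lemma 7. If $d<m$, then $d\ge cp\ge cm\Lambda$. If $d=m$, then $s\ge c\Lambda$. In both cases,

$$sd\ge cm\Lambda.\tag{8}$$

Place $m_j$ sample points in cell $j$, with $1\le m_j\le2m/d$. We use the kernels $K_k^\pm$, together with a zero kernel if $p$ is odd.

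*Choice of $u$.* Let $u,z\in\{-1,+1\}^m$ be constant on cells, and define the seminorm

$$\|a\|_{u,z}^2=a^\top\Psi\Big(\tfrac\varepsilon4(uz^\top+zu^\top)\Big)a.$$

The triangle inequality and $\Psi(\mathbf K)\succeq\mathbf K$ give

$$\|u\|_{u,z}+\|z\|_{u,z}\ge\|u+z\|_{u,z}\ge\sqrt{\varepsilon/2}\,(m+u^\top z).$$

Draw the cell values of $u$ and $z$ independently and uniformly. The seminorm is unchanged when $u$ and $z$ are exchanged, so the two terms on the left have equal expectations. Also $\mathbb E\,u^\top z=0$. Hence we can fix $u$ so that

$$\mathbb E_z\|z\|_{u,z}\ge m\sqrt{\varepsilon/8}.\tag{9}$$

*Coupling $z$ with $\sigma$.* Let $T_j$ be the sum of the $\sigma_i$ in cell $j$. Comparing second and fourth moments gives $\mathbb E|T_j|\ge\sqrt{m_j/3}\ge\kappa m_j$, where $\kappa=\sqrt{d/(6m)}$. Given $\sigma$, draw the cell values of $z$ as independent signs with means $\kappa m_j\operatorname{sign}(T_j)/\mathbb E|T_j|$.

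Unconditionally, these cell values are independent and uniform. Each has correlation $\kappa$ with every $\sigma_i$ in its cell, and different cells are independent. Thus $\mathbb E[\sigma\mid z]=\kappa z$. By (1), (7), Jensen's inequality conditionally on $z$, and (9),

$$\widehat{\mathfrak R}_S(H_q^\Psi)\ge\frac1m\mathbb E\|\sigma\|_{u,z}\ge\frac\kappa m\mathbb E\|z\|_{u,z}\ge\kappa\sqrt{\varepsilon/8}.$$

The square of the last quantity is a constant multiple of $N^{1/r}\sqrt{sd}/m$. The theorem follows from (8). ∎

Theorems 1 and 2 determine $\inf_\Psi\sup_{S,K_1,\dots,K_p}\widehat{\mathfrak R}_S(H_q^\Psi)$ up to a universal constant. In particular, with an $L_2$ constraint and $p=m$, the complexity does not tend to zero under any repair. With non-negative weights it is $O(m^{-1/4})$.

It matters that a repair is a function of the combined matrix. A rule with access to the decomposition could use $\sum_k|\mu_k|\mathbf K_k$, but this just returns the hypothesis set with non-negative weights.

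## 5 Generalization bounds for $H_{S,\lambda}$

Consider an i.i.d. sample with labels in $\{-1,+1\}$. Write $R(h)=\Pr[yh(x)\le0]$ and $\widehat R_\rho(h)=\frac1m\sum_i1_{y_ih(x_i)\le\rho}$. Fix $m\ge3$, $0<\rho\le R$ and $\delta\in(0,1)$, and put

$$n=R^2/\rho^2,\qquad L=(\log m)^3\log(2p)+\log(2/\delta).$$

**Theorem 3.** *Let $\lambda=R^2\sqrt{mL}$. With probability at least $1-\delta$, every $h\in H_{S,\lambda}$ satisfies*

$$R(h)\le\widehat R_\rho(h)+C\min\{E_1,E_2,E_3\}+C\sqrt{\frac{\log(2/\delta)}m},$$

*where*

$$E_1=\sqrt n\Big(\frac{\log(1+p/m)}m\Big)^{1/4},\qquad E_2=\sqrt{\frac{n+p\log m}m},\qquad E_3=(\log m)^4\sqrt{\frac{n^2\log(2p)}m}.$$

*Proof.* Rescale so that $R=1$. We may assume $n\le m$, since otherwise the bound is trivial.

Let $\mathcal F$ be the convex hull of the unit balls of the $p$ reproducing kernel Hilbert spaces. Its elements are bounded by $1$. By Lemma 6, its Rademacher complexity on any $t$ points is at most $C\sqrt{\log(2p)/t}$, which is the bound of [6]. For $\|\mu\|_1\le1$, any coefficients $a$ and any points $x_i$,

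$$\sum_ia_iK_\mu(x_i,\cdot)\in\|a\|_1\mathcal F.\tag{10}$$

*Step 1: comparison of second moments.* We use Theorem 1 of Srebro, Sridharan and Tewari [23], specialized to the square loss. For a symmetric class of functions bounded by $1$ with worst-case Rademacher complexity $\mathfrak R_m$, it states that with probability at least $1-\delta/2$, every $f$ in the class satisfies

$$\mathbb Ef(x)^2\le\frac2m\sum_if(x_i)^2+C\Big((\log m)^3\mathfrak R_m^2+\frac{\log(2/\delta)}m\Big).$$

Call $S$ *good* if this holds for $\mathcal F$. Let $\mathbf k_\mu(x)=(K_\mu(x_i,x))_{i\le m}$ and $\Sigma_\mu=m\,\mathbb E_x[\mathbf k_\mu(x)\mathbf k_\mu(x)^\top]$. For good $S$, (10) gives, for all $a$ and all $\|\mu\|_1\le1$,

$$a^\top\Sigma_\mu a\le2\|\mathbf K_\mu a\|^2+CL\|a\|_1^2\le2\|\mathbf K_\mu a\|^2+C\lambda^2\|a\|^2.$$

Therefore

$$\mathbf K_\mu^2+\Sigma_\mu\preceq C(|\mathbf K_\mu|+\lambda I)^2.\tag{11}$$

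*Step 2: passage to a double sample.* Fix a good $S$ and $h\in H_{S,\lambda}$, with parameters $\mu$ and $\alpha$. Append an independent sample $S'$ of size $m$, obtaining a sample $U$ of size $M=2m$. Let $\mathbf G_\mu$ be the Gram matrix of $K_\mu$ on $U$, and let $Y$ be the block of $|\mathbf G_\mu|$ indexed by $S\times S$.

The square of a diagonal block of a symmetric matrix is dominated by the same block of its square. Hence

$$Y^2\preceq\mathbf K_\mu^2+\sum_{x\in S'}\mathbf k_\mu(x)\mathbf k_\mu(x)^\top.$$

Averaging over $S'$ gives $(\mathbb EY)^2\preceq\mathbb E[Y^2]\preceq\mathbf K_\mu^2+\Sigma_\mu$. By (11) and the monotonicity of the square root, $\mathbb E[\alpha^\top Y\alpha]\le C$. Markov's inequality gives $\alpha^\top Y\alpha\le C_1^2$ with probability at least $3/4$, for a universal $C_1\ge1$.

The values of $h$ on $U$ form the vector $\mathbf G_\mu(\alpha,0)$. This vector equals $|\mathbf G_\mu|^{1/2}w$ for some $w$ with $\|w\|^2=\alpha^\top Y\alpha$. With probability at least $3/4$, it thus belongs to $C_1T_U$, where

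$$T_U=\big\{|\mathbf G_\mu|^{1/2}w:\ \|\mu\|_1\le1,\ \|w\|\le1\big\}.$$

The set $T_U$ does not depend on which half of $U$ was used for training.

*Step 3: symmetrization.* Put $\rho'=\rho/C_1$. Suppose that for every labeled $U$ there is a set $\mathcal B\subset[0,1]^M$ with two properties. First, for each $f\in T_U$ some $b\in\mathcal B$ satisfies

$$1_{y_if_i\le0}\le b_i\le1_{y_if_i\le\rho'}\qquad(i\le M).\tag{12}$$

Second, $\frac1m\mathbb E\sup_{b\in\mathcal B}\sum_{i\le M}\sigma_ib_i\le E$, with $E$ independent of $U$.

Let $S$ be good, and suppose that some $h\in H_{S,\lambda}$ has $R(h)>\widehat R_\rho(h)+2E+t+m^{-1/2}$. By Chebyshev's inequality, its error on $S'$ is at least $R(h)-m^{-1/2}$ with probability at least $3/4$. Together with Step 2, this shows that, with probability at least $1/2$ over $S'$,

$$\sup_{f\in T_U}\frac1m\sum_{i\le m}\big(1_{y_{m+i}f_{m+i}\le0}-1_{y_if_i\le\rho'}\big)>2E+t.\tag{13}$$

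Exchanging each pair $(i,m+i)$ at random preserves the law of $U$. After the exchange, the left side of (13) is at most $\sup_{b\in\mathcal B}\frac1m\sum_{i\le m}\sigma_i(b_{m+i}-b_i)$. This variable has mean at most $2E$ and differences bounded by $2/m$. So (13) has probability at most $e^{-mt^2/2}$.

Taking $t=\sqrt{2\log(4/\delta)/m}$ proves the theorem, provided we construct $\mathcal B$ with $E\le CE_i$ for each $i=1,2,3$.

*Step 4: the bounds $E_1$ and $E_2$.* For $E_1$, take $b_i=\min\{1,(1-y_if_i/\rho')_+\}$, and apply contraction and Theorem 1 on $U$.

For $E_2$, monotonicity of the square root gives $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$ for $X,X'\succeq0$. Applying this twice,

$$\big\||\mathbf G_\mu|^{1/2}-|\mathbf G_{\mu'}|^{1/2}\big\|\le\|\mathbf G_\mu^2-\mathbf G_{\mu'}^2\|^{1/4}\le\big(2M^2\|\mu-\mu'\|_1\big)^{1/4}.$$

A net of $m^{Cp}$ weight vectors therefore approximates each $f\in T_U$ by some $f'=|\mathbf G_{\mu'}|^{1/2}w$ with $\|f-f'\|_\infty\le\rho'/4$. Define $b_i$ by applying to $y_if_i'$ the ramp that falls from $1$ at $\rho'/4$ to $0$ at $3\rho'/4$. Then (12) holds.

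For a single $\mu'$, contraction and $\operatorname{Tr}|\mathbf G_{\mu'}|\le M$ give complexity at most $C\sqrt{n/m}$. By bounded differences, the maximum over the net adds at most $C\sqrt{p(\log m)/m}$.

*Step 5: the bound $E_3$.* A set shattered with margin $\tau$ has Rademacher complexity at least $\tau$. So the fat-shattering dimension of $\mathcal F$ satisfies $\mathrm{fat}_\tau\le C\tau^{-2}\log(2p)$. By Alon et al. [1], for $\tau\le1$ a class bounded by $1$ has an $\ell_\infty$ cover of radius $\tau$ on $M$ points whose log-cardinality is at most $C(1+\mathrm{fat}_{\tau/4})\log^2(2M/\tau)$.

Let $J=\lceil\log_2(8\sqrt M/\rho')\rceil\le C\log m$ and $\gamma=\rho'/(12J)$. For each $1\le l\le J$, fix an $\ell_\infty$ cover $\mathcal C_l$ of $2^l\mathcal F$ on $U$, of radius $\gamma$, with

$$\log|\mathcal C_l|\le C4^l\gamma^{-2}\log(2p)(\log m)^2.\tag{14}$$

Write $f\in T_U$ as $\sqrt M|A|^{1/2}w$, where $A=\mathbf G_\mu/M$ has norm at most $1$. Let $w_l$ be the projection of $w$ on the eigenspaces of $|A|$ with eigenvalues in $(4^{-l},4^{1-l}]$. Put $f^{(l)}=\sqrt M|A|^{1/2}w_l$. Then

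$$\|f^{(l)}\|^2\le4^{1-l}M,\qquad\Big\|f-\sum_{l\le J}f^{(l)}\Big\|\le2^{-J}\sqrt M\le\rho'/8.$$

Moreover, $f^{(l)}=\mathbf G_\mu a$ for $a=M^{-1/2}\operatorname{sign}(A)|A|^{-1/2}w_l$, and $\|a\|_1\le\sqrt M\|a\|\le2^l$. By (10), $f^{(l)}$ is the restriction to $U$ of an element of $2^l\mathcal F$.

Choose an element of $\mathcal C_l$ within $\gamma$ of $f^{(l)}$, and set to zero its entries of modulus at most $2\gamma$. The resulting vector $g^{(l)}$ satisfies $\|g^{(l)}-f^{(l)}\|_\infty\le3\gamma$. It is non-zero only where $|f_i^{(l)}|>\gamma$, hence on at most $4^{1-l}M/\gamma^2$ coordinates.

Let $b_i^{(l)}$ be the indicator of $y_i(g_i^{(1)}+\dots+g_i^{(l)})\le\rho'/2$, so that $b^{(0)}=\mathbf 1$. Since $3J\gamma+\rho'/8<\rho'/2$, the vector $b^{(J)}$ satisfies (12). Let $\mathcal B$ consist of these vectors.

The increment $b^{(l)}-b^{(l-1)}$ has squared norm at most $4^{1-l}M/\gamma^2$. As $f$ varies, it takes at most $\prod_{l'\le l}|\mathcal C_{l'}|$ values, and the logarithm of this number also obeys (14). Massart's inequality gives

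$$\mathbb E\sup_f\sigma^\top(b^{(l)}-b^{(l-1)})\le C\gamma^{-2}\sqrt{M\log(2p)}\,\log m,$$

because the factors $4^l$ and $4^{-l}$ cancel. Summing over $l\le J$ and using $\gamma^{-2}\le Cn(\log m)^2$ gives $E\le CE_3$. ∎

An $L_q$ constraint is covered by replacing $R^2$ with $p^{1/r}R^2$ throughout. The bound $E_2$ is the analogue of the additive bound of [22] and, like it, comes from covering the family of kernels. The bound $E_3$ remains informative for $p\gg m$, but it is quadratic in $n$ under the square root. The next result shows that this is unavoidable.

**Theorem 4.** *Let $n\ge C$, $m\ge n^2L$ and $\lambda=R^2\sqrt{mL}$. There are $p$ PDS kernels with $K_k(x,x)\le R^2$ and a distribution for which, with probability at least $1/32$, some $h\in H_{S,\lambda}$ satisfies*

$$R(h)\ge\widehat R_\rho(h)+c\sqrt{\frac{n+n^2\log(1+p/n^2)}m}.$$

*Proof.* Let $R=1$, and note that $\lambda\le m/n$. For an integer $d\le m$ to be chosen, let $x$ be uniform on $\{1,\dots,d\}\times\{-1,+1\}$. Its first coordinate is its cell, and its second is $u(x)$. Labels are independent fair signs.

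Let $W_j$ be the sum of the training labels in cell $j$. Let $z_j$ be its sign, with $+1$ in case of a tie, and put $W=\sum_j|W_j|$. We have $\mathbb EW_j^2=m/d$ and $\mathbb EW_j^4\le4(m/d)^2$. It follows that $\mathbb EW\ge\frac12\sqrt{md}$ and $\mathbb EW^2\le md$. By the Paley–Zygmund inequality, $W\ge\frac14\sqrt{md}$ with probability at least $1/16$. On that event, any $h$ with $z(x)h(x)>\rho$ everywhere satisfies

$$R(h)-\widehat R_\rho(h)=\frac W{2m}\ge\frac18\sqrt{\frac dm}.$$

We give two constructions of such an $h$, and use the one with the larger $d$.

*A single kernel.* Let $d=\lfloor n/12\rfloor$, and let every base kernel be the indicator that two points share a cell. By Chebyshev's inequality, all cell counts satisfy $m_j\ge m/(2d)\ge\lambda$, except with probability at most $4d^2/m\le1/36$.

Take $\mu=(1,0,\dots,0)$ and $\alpha_i=z_j/(m_j\sqrt{2d})$ for $x_i$ in cell $j$. Then $\alpha^\top(\mathbf K_\mu+\lambda I)\alpha\le1$ and $h=z/\sqrt{2d}$, so $zh>\rho$. The success probability is at least $1/16-1/36\ge1/32$. This already proves the theorem when $N=\lfloor p/2\rfloor<C_0$, because $n^2\log(1+p/n^2)\le p$.

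*Indefinite combinations.* For $N\ge C_0$, put

$$d_0=\min\big\{\lfloor(n/6400)^2\rfloor,\ \lfloor N/C_0\rfloor\big\}\ge1.$$

Let $s\ge1$ be the largest integer with $C_0^ssd_0\le N$, and let $d=sd_0$. Maximality gives $s\ge c\log(1+p/d_0)$, and $s\le\log p$. Hence

$$cn^2\log(1+p/n^2)\le d\le n^2\log p\le m.$$

Use the kernel (7) with $q=1$, for which $\varepsilon=1/(64\sqrt{d_0})\ge100/n$. Set $\alpha_i=u(x_i)/(m\sqrt\varepsilon)$. Both $\|\mathbf K_\mu\|$ and $\lambda$ are at most $\varepsilon m/2$, and $\|\alpha\|^2=1/(\varepsilon m)$. So the corresponding $h$ belongs to $H_{S,\lambda}$. Explicitly,

$$h=\frac{\sqrt\varepsilon}4(z+\eta u),\qquad\eta=\frac1m\sum_iu(x_i)z(x_i).$$

Given the cells and labels, $\eta$ is an average of $m$ independent fair signs. Thus $|\eta|\le1/2$ with conditional probability at least $1/2$. In that case $zh\ge\sqrt\varepsilon/8>\rho$. ∎

In the range of Theorem 4, the upper and lower bounds compare as follows, apart from the confidence term.

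- For $p\le n^2$, the bound $E_2$ is tight up to a factor $O(\sqrt{\log m})$.
- For $p$ of order $n^2$, the bound $E_1$ is tight up to a constant.
- For $p\ge n^2$, the bound $E_3$ is tight up to a factor $O((\log m)^{9/2})$.

Finally, the ridge cannot be dispensed with.

**Proposition 5.** *For each $m\ge8$, there are $p\le Cm$ PDS kernels with $R=1$ and a distribution for which the following holds with probability at least $1/2$. For every $\lambda\ge0$, some $h\in H_{S,\lambda}$ satisfies*

$$\min_iy_ih(x_i)\ge\frac c{\sqrt{1+\lambda}}\qquad\text{and}\qquad R(h)\ge\frac12.$$

*Proof.* Use the input distribution of the previous proof with $d=2m$, and let all labels be $+1$. Take the kernels of Section 4 with $q=1$, $s=1$ and $N=C_0d$, and add the constant kernel $1$. Then $\varepsilon=1/(64\sqrt{2m})$.

Let $z$ be $0$ on the cells met by the sample and $-1$ on the others. The latter have total probability at least $1/2$. Let $K_\mu$ be the average of the constant kernel and (7), so that $\mathbf K_\mu=\frac12\mathbf 1\mathbf 1^\top$.

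The sample mean $\bar u$ of $u$ satisfies $|\bar u|\le1/2$ with probability at least $1/2$. On this event, set

$$\alpha_i=\frac1m+t\,\frac{u(x_i)-\bar u}{m(1-\bar u^2)},\qquad t=1+\frac8\varepsilon.$$

Then $\sum_i\alpha_i=1$, $\sum_i\alpha_iu(x_i)=\bar u+t$ and $\|\alpha\|^2\le C$. The resulting predictor is $\frac12+\frac\varepsilon8(\bar u+t)z$. It equals $1/2$ on the sample and is negative on every unseen cell. Dividing it by $\sqrt{1/2+C\lambda}$ places it in $H_{S,\lambda}$. ∎

In this example, $E_1=O(\sqrt{1+\lambda}\,m^{-1/4})$. Theorem 3 is therefore false for any ridge of size $o(\sqrt m)$, and its choice of $\lambda$ is optimal up to logarithmic factors when $p$ is of order $m$. The Gram matrix in the example is positive semidefinite, so checking definiteness on the training sample does not remove the need for the ridge.

## 6 Conclusion

Allowing indefinite combinations raises the exponent of $p$ in the Rademacher complexity by exactly $1/4$, for $p\le m$ and every fixed $L_q$ constraint. No repair of the combined matrix avoids this increase, and flipping and clipping incur nothing more. In margin classification, a very large number of kernels can still be used, given a ridge of order about $\sqrt m$, but the required sample size then scales as $(R/\rho)^4$. The Rademacher bounds are tight up to constants. The exact logarithmic factors in the margin bounds and in the ridge remain open.

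## A Lemma 6

This is a standard estimate of Hanson–Wright type [21]. We include the short proof.

**Lemma 6.** *If $0\preceq Q\preceq\beta I$, then $\mathbb E\exp\big(\sigma^\top Q\sigma/(4\beta)\big)\le\exp\big(\operatorname{Tr}Q/(2\beta)\big)$. For $N$ such matrices,*

$$\mathbb E\max_{j\le N}\sigma^\top Q_j\sigma\le2\max_j\operatorname{Tr}Q_j+4\beta\log N.$$

*Proof.* Let $g$ be a standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$,

$$\mathbb Ee^{\sigma^\top Q\sigma/(4\beta)}=\mathbb Ee^{g^\top Q^{1/2}\sigma/\sqrt{2\beta}}\le\mathbb Ee^{g^\top Qg/(4\beta)}=\det\Big(I-\frac Q{2\beta}\Big)^{-1/2}.$$

The first claim follows from $(1-t)^{-1/2}\le e^t$ on $[0,1/2]$. For the second, apply Jensen's inequality and bound the maximum of the exponentials by their sum. ∎

## B Lemma 7

For $q=1$, the following inclusion is of the type proved by Giannopoulos and Hartzoulaki [8]. The approach through the VC dimension of half-spaces is as in [17].

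**Lemma 7.** *There is a universal integer $C_0\ge3$ with the following property. Let $d,s,N$ be integers with $1\le s\le\min\{d,r\}$ and $N\ge C_0^sd$, and put $\varepsilon=\frac1{64}N^{1/r}\sqrt{s/d}$. Then there are $v_1,\dots,v_N\in\{-1,+1\}^d$ such that*

$$\varepsilon[-1,1]^d\subset\Big\{\sum_k\theta_kv_k:\ \|\theta\|_q\le1\Big\}.$$

*Proof.* Let $\xi$ be uniform on $\{-1,+1\}^d$, and fix $a\in\mathbb R^d$. Split the coordinates into $s$ groups of size at most $2d/s$. For each group $G$, the Paley–Zygmund inequality and symmetry give

$$\Pr\big[\xi_G^\top a_G\ge\|a_G\|/2\big]\ge3/32.$$

By independence and the Cauchy–Schwarz inequality, the half-space $\{\xi:\xi^\top a\ge\|a\|_1\sqrt{s/(8d)}\}$ has probability at least $\pi_s=(3/32)^s$.

Half-spaces have VC dimension $d+1$. For $N$ independent copies of $\xi$, the expected largest deviation between the frequency and the probability of a half-space is therefore at most $C\sqrt{d/N}$ [4]. For $C_0$ large enough, this is at most $\pi_s/2$. Hence there are $v_1,\dots,v_N$ such that, for every $a$, at least $N\pi_s/2$ of them lie in the half-space above.

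Since $1\le s\le r$, we have $(\pi_s/2)^{1/r}\ge3/64$. Thus, for every $a$,

$$\big\|(v_k^\top a)_{k\le N}\big\|_r\ge\Big(\frac{N\pi_s}2\Big)^{1/r}\sqrt{\frac s{8d}}\,\|a\|_1\ge\varepsilon\|a\|_1.$$

The outer terms are the support functions of the two convex sets in the statement, which proves the inclusion. ∎
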